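# THE SPECTRUM OF THE NUISANCE KERNEL DOES NOT DETERMINE THE COST OF PRIVACY: MINIMAX TRANSFER FOR PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Theory for partial linear models usually summarizes a kernel nuisance class by its critical radius, whose population version depends only on eigenvalues. We show that this summary cannot describe private transfer learning when every domain has its own nuisance. We assume a scalar coefficient, Gaussian errors, bounded kernels and known distributions of the control variables. First, a single convex program gives a minimax lower bound for arbitrary kernels and sample sizes. It covers interactive $(\epsilon,\delta)$-private procedures with $\epsilon\le1$ and small $\delta$, with or without a trusted aggregator. A one-round estimator attains the bound up to logarithms, for all kernels when $\epsilon$ is fixed and for all $\epsilon\le 1$ when the kernels are translation invariant. Second, we construct kernels with identical eigenvalues and polynomially different private risks. Take $K$ sources of fixed size, a common coefficient, fixed $\epsilon$ and no trusted aggregator. Up to logarithms, the periodic Sobolev space of order $\alpha>1/2$ gives error $K^{-\alpha/(2\alpha+1)}$, against $K^{-2\alpha/(4\alpha+1)}$ without privacy. Removing a set of frequencies of density zero can produce every exponent between these two, including the non-private one.

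*Key words and phrases:* Transfer learning, partial linear model, RKHS, differential privacy, minimax lower bound, critical radius.

## 1. Introduction

Semiparametric regression isolates a parameter of interest while leaving the effect of control variables largely unspecified. Its standard example is the partial linear model (PLM)

$$Y=X\beta+g(W)+\varepsilon. \tag{1.1}$$

When $g$ lies in a reproducing kernel Hilbert space (RKHS), its effect on the estimation of $\beta$ is commonly measured by the critical radius (Zhu, 2017). For Hölder classes and a single sample, Robins et al. (2008, 2009) developed U-statistic corrections and minimax lower bounds.

Transfer learning seeks a better estimate by borrowing from related domains. Zhao et al. (2016) studied many PLMs that share a nonparametric component, and Bhattacharya et al. (2025) gave upper bounds with task-specific nuisances. The second setting is delicate because the biases left by different nuisances need not average out.

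Privacy adds a further constraint. Its cost in linear models was studied by Cai et al. (2021) and, for federated transfer, by Li et al. (2024). Related nonparametric work concerns quadratic functionals (Butucea et al., 2023), doubly robust inference (Kormos and van der Vaart, 2026) and smooth two-sample testing (Kim, 2026). Zhu, Yan, Lian and Zhang (in press), henceforth ZYLZ, combined a PLM target with linear sources under source-target-wise differential privacy (STDP). Their RKHS enters through a condition on its critical radius, and it does not appear in their privacy cost. They ask how transferability and the statistical and privacy costs change when the sources have nuisances of their own.

We study this question for a scalar coefficient, Gaussian errors, bounded kernels and known laws of the controls. Our contributions are as follows.

- We prove a lower bound for every collection of kernels, sample sizes and laws of the controls, when $\epsilon\le1$ and $\delta\le\epsilon^2/(K+1)$. The proof extracts a quadratic statistic from an arbitrary private procedure.
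- We attain this bound up to logarithms when $\epsilon$ is fixed or the kernels are translation invariant. To our knowledge, the minimax risk of this problem has not previously been characterized kernel by kernel.
- We show how far a nuisance-free privacy cost can extend. It holds for all bounded kernels if $\sum n_k^{-1}\le1$, where the sum is over domains with a nuisance. With many more domains it can fail, and no function of the eigenvalues can replace it.

The closest precedent for the last phenomenon is in testing. Private identity testing for categorical data involves a collision term (Acharya et al., 2018) that is absent for Gaussian data (Narayanan, 2022). Those results concern two specific models without nuisance functions.

NOTATION: We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_q$ is the $\ell_q$ norm of a vector or the $L^q$ norm of a function. A function $U(w,w')$ is identified with its integral operator, whose norm on $L^2$ is $\|U\|_{\rm op}$. We put $\|U\|_{\infty,2}=\operatorname{ess\,sup}_w\|U(w,\cdot)\|_2$. Constants $c,C$ and those in $\lesssim,\asymp$ are universal unless stated otherwise. With $N$ the total sample size, $\approx$ means equality up to constants and fixed powers of $\log N$.

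Section 2 describes the problem and the estimator. Section 3 states the general bounds, Section 4 gives the examples, and Section 5 concludes. All proofs are in the Supplementary Materials below.

## 2. Background and Method

### 2.1 Problem Setup

Domain $0$ is the target and domains $1,\dots,K$ are sources. Domain $k$ holds $n_k\ge2$ independent records $(X,W,Y)$ with

$$X=f_k(W)+V,\qquad Y=X\beta^{(k)}+g_k(W)+\varepsilon,\qquad W\sim\nu_k.$$

The domains are independent and $N=\sum_kn_k$. Write $m_k=\beta^{(k)}f_k+g_k=\mathbb E(Y\mid W=\cdot)$. As in Assumption 3(i) of ZYLZ, $f_k$ and $m_k$ belong to an RKHS $\mathcal F_k$. Its kernel is $\mathcal K_k$ and its unit ball is $\mathbb B_k$. A linear source corresponds to $\mathcal F_k=\{0\}$.

**Definition 1.** (ZYLZ) A random output $Z$ is $(\epsilon,\delta)$-STDP if
$$\mathbb P(Z\in E\mid\mathcal D)\le e^\epsilon\,\mathbb P(Z\in E\mid\mathcal D')+\delta$$
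for every measurable $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record of one domain.

This definition constrains only the output, whereas in the algorithm of ZYLZ every domain perturbs its own messages. We treat both requirements.

**Definition 2.** The class $\mathcal M_\infty$ (trusted aggregator) consists of all $(\epsilon,\delta)$-STDP estimators. The class $\mathcal M_2$ (no trusted aggregator) consists of estimators computed from an $(\epsilon,\delta)$-STDP transcript. A transcript comprises public randomness and finitely many messages. Each message is computed by one domain from its data, its own randomness and the transcript so far.

Thus $\mathcal M_2$ permits any number of rounds and reuse of records. The subscripts refer to the norms in (2.2) below.

### 2.2 RKHS-based Quadratic Corrections

The mean of $XY$ contains the unwanted term $\int f_km_k\,d\nu_k$. Following the second-order approach of Robins et al. (2008), we cancel it using pairs of records from the same domain.

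A *weight pair* for domain $k$ consists of a bounded function $u_k(w)$ and a bounded symmetric function $U_k(w,w')$. Define

$$B_k(f,g)=\int u_kfg\,d\nu_k-\iint U_k(w,w')f(w)g(w')\,d\nu_k(w)\,d\nu_k(w').$$

The weight, bias, sampling error and sensitivity of the pair are measured by

$$
\begin{aligned}
a_k&=\int u_k\,d\nu_k, & b_k&=\sup_{f,g\in\mathbb B_k}|B_k(f,g)|,\\
v_k&=\frac{\|u_k\|_2}{n_k^{1/2}}+\frac{\|U_k\|_2}{n_k}, &\qquad
\Delta_k&=\frac{\|u_k\|_\infty}{n_k}+\frac{\|U_k\|_{\infty,2}}{n_k^{3/2}}+\frac{\|U_k\|_\infty}{n_k^2}.
\end{aligned}\tag{2.1}
$$

Write $\boldsymbol v=(v_k)_k$ and $\boldsymbol\Delta=(\Delta_k)_k$. For $q\in\{2,\infty\}$ and a similarity level $h$, put

$$\omega_q=\omega_q(h)=\inf_{\sum_ka_k=1}\Big\{h\sum_{k\ge1}|a_k|+\sum_kb_k+\|\boldsymbol v\|_2+\frac{\|\boldsymbol\Delta\|_q}{\epsilon}\Big\}, \tag{2.2}$$

where the infimum is over weight pairs. Let $\omega_{\rm np}$ be the same infimum without the last term.

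We may restrict to $a_k\ge0$. Indeed, discarding the domains with $a_k<0$ and renormalizing increases no term.

### 2.3 The Private Quadratic Transfer Method

Split $[n_k]$ into fixed sets $I,J$ of sizes $\lfloor n_k/2\rfloor$ and $\lceil n_k/2\rceil$. For $S\subset[n_k]$, compute from the records of domain $k$

$$T_k(S)=\frac1{n_k}\sum_{i\in S}u_k(W_i)X_iY_i-\frac1{|I||J|}\sum_{i\in S\cap I}\ \sum_{l\in S\cap J}X_iU_k(W_i,W_l)Y_l.$$

**Algorithm 1** Private quadratic transfer

**INPUT:** Weight pairs, thresholds $\Lambda_k$, privacy parameter $\epsilon$, and $q\in\{2,\infty\}$.

1. Each domain computes
$$\widetilde T_k=\min_{S\subset[n_k]}\ \max_{S'\subset S}\big\{T_k(S')-\Lambda_k|S\setminus S'|+\Lambda_k(n_k-|S|)\big\}.$$
It computes $\widetilde T'_k$ in the same way with $Y$ replaced by $X$.
2. If $q=2$, each domain adds independent Laplace noise of scale $4\Lambda_k/\epsilon$ to both numbers and sends them. If $q=\infty$, the aggregator adds independent Laplace noise of scale $4\max_k\Lambda_k/\epsilon$ to $\sum_k\widetilde T_k$ and $\sum_k\widetilde T_k'$.
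3. Denote the two noisy totals by $\widehat T$ and $\widehat T'$.

**OUTPUT:** The projection $\hat\beta$ of $\widehat T/\max(\widehat T',1/2)$ onto $[-1,1]$.

Step 1 is a Lipschitz extension based on deletions, in the spirit of Chen and Zhou (2013) and Raskhodnikova and Smith (2016). Related devices for quadratic statistics appear in Canonne et al. (2020) and Chaudhuri et al. (2024). We make no claim of computational efficiency.

## 3. Theoretical Results

### 3.1 The Minimax Risk

We begin with the assumptions.

**Assumption 1.** In each domain, $V$, $\varepsilon$ and $W$ are independent. The errors $V$ and $\varepsilon$ are centered Gaussian, with unknown domain-specific variances in $[1/2,2]$. Also $|\beta^{(k)}|\le1$ and $|\beta^{(k)}-\beta^{(0)}|\le h$, where $h\in[0,2]$ is known.

**Assumption 2.** Each $\nu_k$ is a known law on a standard Borel space. Each $\mathcal F_k$ is a known separable RKHS whose kernel is measurable and satisfies $\mathcal K_k(w,w)\le1$. Moreover, $f_k,m_k\in\mathbb B_k$.

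**Assumption 3.** $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/(K+1)$.

The next assumption is used only where stated.

**Assumption 4.** Each $\nu_k$ is the Haar probability measure on a compact metrizable abelian group, and $\mathcal K_k(w,w')$ is a continuous function of $w-w'$.

Define
$$R_q=\inf_{\hat\beta\in\mathcal M_q}\ \sup\ \mathbb E|\hat\beta-\beta^{(0)}|,$$
where the supremum is over the models allowed by Assumptions 1 and 2. Let $R_{\rm np}$ be the minimax risk without a privacy constraint.

**Theorem 1.** *Under Assumptions 1–3, for $q\in\{2,\infty,{\rm np}\}$,*
$$R_q\ge\frac{c\,(\omega_q\wedge1)}{\log(K+2)}.$$

**Theorem 2.** *Under Assumptions 1–3, $R_{\rm np}\le C\omega_{\rm np}$. For $q\in\{2,\infty\}$, Algorithm 1 belongs to $\mathcal M_q$, even with $\delta=0$. With suitable inputs it satisfies:*

*(i) $\sup\mathbb E|\hat\beta-\beta^{(0)}|\le C\epsilon^{-1}\omega_q\log^2N$ for arbitrary kernels;*

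*(ii) $\sup\mathbb E|\hat\beta-\beta^{(0)}|\le C\omega_q\log^2N$ under Assumption 4.*

Hence $R_q\approx\omega_q\wedge1$ for all bounded kernels when $\epsilon$ is fixed, and for all $\epsilon\le1$ under Assumption 4. In these cases, neither interaction nor the $\delta$ allowed by Assumption 3 improves the risk by more than logarithmic factors.

**Remark 1.** Obtaining a least favorable pair as the dual of a bias-variance program follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Here the dual variable is a trace-class operator on $\mathcal F_k$, which we realize as the cross-covariance of Gaussian priors on $f_k$ and $m_k$. Our privacy inequality is related to the score arguments of Cai et al. (2021, 2026).

**Remark 2.** Theorem 1 also bounds the risk for one coordinate of a sparse $p$-dimensional coefficient. Each domain can append $p-1$ independent standard Gaussian covariates with zero coefficients.

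### 3.2 Transferability

**Corollary 1.** *Let Assumptions 1–3 hold and $q\in\{2,\infty\}$.*

*(i) $\omega_q(h)\asymp\min\{n_0^{-1/2}+(n_0\epsilon)^{-1},\ h+\omega_q(0)\}$.*

*(ii) If $\sum_{k:\,\mathcal F_k\ne\{0\}}n_k^{-1}\le1$, then, whatever the kernels,*
$$R_q\approx1\wedge\inf_{\sum a_k=1}\Big\{h\sum_{k\ge1}|a_k|+\big\|(a_kn_k^{-1/2})_k\big\|_2+\epsilon^{-1}\big\|(a_kn_k^{-1})_k\big\|_q\Big\}.$$

Part (i) identifies $h+\omega_q(0)$ as the quantity to compare with the target-only rate. The rate in part (ii) is that of purely linear domains. It covers a PLM target with linear sources, as in ZYLZ, and needs no condition on the critical radius.

## 4. Examples

Throughout this section Assumptions 1–4 hold and $h=0$. All $M=K+1$ domains have the same size $n$ and the same kernel. Put $\epsilon_2=\epsilon$, $\epsilon_\infty=\sqrt M\epsilon$, $\epsilon_{\rm np}=\infty$, and

$$A=\sqrt M\min(n,\ n^{3/2}\epsilon_q),\qquad A'=\sqrt M\,n^2\epsilon_q.$$

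The linear-model rate is $\sqrt n/A$. We assume that it is at most one, so $A'\ge A\ge1$.

Let $\mu_\chi$ be the eigenvalue of the kernel at the character $\chi$. We show in Section S4 that

$$\omega_q\asymp\frac{\sqrt n}A+\inf_U\Big\{\sup_\chi\mu_\chi|1-\widehat U(\chi)|+\frac{\|U\|_2}A+\frac{\|U\|_\infty}{A'}\Big\}, \tag{4.1}$$

where $U$ ranges over bounded even functions on the group and $\widehat U$ denotes Fourier coefficients.

By Parseval's identity, $\omega_{\rm np}$ depends only on the list of eigenvalues. So does the population critical radius, the positive solution of $n^{-1}\sum_\chi\min(r^2,\mu_\chi)=r^4$ (Mendelson, 2002). The last term of (4.1) also depends on which characters carry those eigenvalues.

### 4.1 Binary and Categorical Controls

**Corollary 2.** *In the setting of this section, the following kernels both have exactly $d$ nonzero eigenvalues, all equal to $1/d$.*

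*(i) For $W$ uniform on $\{-1,1\}^d$ and $\mathcal K(w,w')=w^\top w'/d$,*
$$R_q\approx\sqrt n/A+\min\{1/d,\ \sqrt d/A\}.$$

*(ii) For $W$ uniform on $d$ categories and $\mathcal K(w,w')=\mathbb I(w=w')$,*
$$R_q\approx\sqrt n/A+\min\{1/d,\ \sqrt d/A+d/A'\}.$$

For example, fix $n$ and $\epsilon$ and take $d\asymp K^{1/4}$. Both non-private risks are $\approx K^{-3/8}$. The private risk $R_2$ remains $\approx K^{-3/8}$ for binary controls but is $\approx K^{-1/4}$ for categorical ones.

### 4.2 A Continuum of Rates with One Spectrum

Let $W$ be uniform on $\mathbb R/\mathbb Z$ and $\alpha>1/2$. For a set $\mathcal Z$ of positive integers with density zero, list the remaining positive integers as $\lambda_1<\lambda_2<\cdots$. Define

$$\mathcal K_{\mathcal Z}(w,w')=c_\alpha\Big\{1+2\sum_{j\ge1}j^{-2\alpha}\cos\big(2\pi\lambda_j(w-w')\big)\Big\},$$

where $c_\alpha$ makes the diagonal equal to one. The eigenvalues do not depend on $\mathcal Z$. Since $\lambda_j/j\to1$, the RKHS is, with an equivalent norm, the periodic Sobolev space of order $\alpha$ with the frequencies in $\mathcal Z$ removed.

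**Theorem 3.** *For every $\gamma\in[0,1]$ there is a set $\mathcal Z_\gamma$ of density zero, with $\mathcal Z_1=\emptyset$, having the following property. For all $n,K,\epsilon,\delta$ allowed in this section and $q\in\{2,\infty,{\rm np}\}$, the kernel $\mathcal K_{\mathcal Z_\gamma}$ gives*

$$R_q\approx\rho_\gamma:=\frac{\sqrt n}A+A^{-\frac{4\alpha}{4\alpha+1}}+\min\Big\{(A')^{-\frac{2\alpha}{2\alpha+1}},\ A^{-\frac{4\alpha}{4\alpha+1+\gamma}}\Big\}.$$

*Conversely, every kernel satisfying Assumption 4 with these eigenvalues has $\rho_0\lesssim\omega_q\lesssim\rho_1$. Constants depend only on $\alpha$ and $\gamma$.*

For fixed $n$ and $\epsilon$, the theorem gives

$$R_{\rm np}\approx K^{-2\alpha/(4\alpha+1)},\qquad R_2\approx K^{-2\alpha/(4\alpha+1+\gamma)}.$$

Privacy therefore replaces the smoothness $\alpha$ by $\alpha/(1+\gamma)$. It halves the smoothness of the full Sobolev space, but costs at most logarithms once $\mathcal Z_0$ is removed. The same exponents hold for $R_\infty$ when $\epsilon=M^{-1/2}$.

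Growing $n$ is also covered. For $q=2$ and $\epsilon=n^{-1/2}$, the ratio $\rho_1/\rho_0$ diverges as soon as $K/n^{4\alpha-1}\to\infty$.

**Remark 3.** Privacy can reverse the ordering given by the critical radius. Fix $n,\epsilon$ and take $\max(1/2,\alpha/2)<\alpha'<\alpha$. The kernel with parameters $(\alpha',\gamma=0)$ has slower eigenvalue decay and a slower non-private rate than the Sobolev kernel of order $\alpha$. Its private risk $R_2$ is nevertheless polynomially smaller.

## 5. Discussion

The program (2.2) describes the statistical and privacy costs of domain-specific RKHS nuisances. For translation-invariant kernels, the statistical cost is spectral. The privacy cost depends on whether the bias can be cancelled by a pair weight with small supremum norm. No extension of the bound of ZYLZ that describes the nuisance only through eigenvalues can be sharp for all kernels.

Three restrictions remain. Our upper bounds use the laws of the controls. For general kernels and $\epsilon\to0$, the two bounds differ by a factor $1/\epsilon$ beyond logarithms. Finally, we have not determined the joint dependence on the kernel and on the sparsity of a high-dimensional coefficient.

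## Supplementary Materials

### S1. Proof of Theorem 1

We first prove a privacy inequality. Suppose that the data of domain $k$ are generated from $\Xi_k=(\Theta_k,\xi_{k1},\dots,\xi_{kn_k})$, with record $i$ a function of $(\Theta_k,\xi_{ki})$. All components are independent, within and across domains. For $S\subset[n_k]$, let $\mathbb E_S$ integrate over $(\xi_{ki})_{i\in S}$.

**Lemma 1.** *Let Assumption 3 hold. For each $k$, let $H_k=\sum_rH_{kr}$ be a finite sum of square-integrable functions of $\Xi_k$. Suppose that $\mathbb E_{S_{kr}}H_{kr}=0$ for sets with $|S_{kr}|\le2$. Put*
$$F_k=\sum_r\mathbb E_{S_{kr}}|H_{kr}|,\qquad\kappa_k=(\mathbb EF_k^2)^{1/2}.$$
*For $\hat\beta\in\mathcal M_q$, $q\in\{2,\infty\}$ and $1/q+1/q'=1$,*
$$\Big|\mathbb E\Big[\mathbb I(\hat\beta>0)\sum_kH_k\Big]\Big|\le17\epsilon\|\boldsymbol\kappa\|_{q'}.$$

*Proof.* Let $Z$ be $\hat\beta$ if $q=\infty$ and the transcript if $q=2$. For an event $E$ determined by $Z$, let $\psi=\mathbb P(E\mid\mathcal D)$. Fix all variables except those indexed by $S=S_{kr}$, and let $\psi_-$ be the infimum of $\psi$ over these. Applying Definition 1 twice gives
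$$0\le\psi-\psi_-\le(e^{2\epsilon}-1)\psi_-+(1+e^\epsilon)\delta\le7\epsilon\,\mathbb E_S\psi+4\delta.$$
Since $\mathbb E_SH_{kr}=0$, it follows that
$$|\mathbb E_S(H_{kr}\psi)|\le\mathbb E_S|H_{kr}|\,(7\epsilon\,\mathbb E_S\psi+4\delta).$$
Sum over $r$ and integrate. With $\Xi_{-k}=(\Xi_l)_{l\ne k}$, we obtain

$$|\mathbb E(H_k\mathbb I_E\mid\Xi_{-k})|\le7\epsilon\,\mathbb E(F_k\mathbb I_E\mid\Xi_{-k})+4\delta\kappa_k. \tag{S.1}$$

Summing over $k$ proves the case $q=\infty$.

Now let $q=2$. The $\Xi_k$ are conditionally independent given the transcript. To see this, adjoin to $\Xi_k$ the private randomness of domain $k$. Given the past, a new message is a function of one domain's variables, so conditioning on it preserves the product structure.

Put $\zeta_k=\mathbb E(H_k\mid Z)$ and $\eta_k=7\epsilon\,\mathbb E(F_k\mid Z)$. By conditional independence, neither changes if we also condition on $\Xi_{-k}$. For the same reason, $\mathbb E\zeta_k\zeta_l=\mathbb EH_kH_l=0$ for $k\ne l$.

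Let $\bar\zeta_k$ be $\zeta_k$ clipped to $[-\eta_k,\eta_k]$, and let $r_k=\zeta_k-\bar\zeta_k$. Applying (S.1) to the events $\{\pm\zeta_k>\eta_k\}$ gives $\mathbb E(|r_k|\mid\Xi_{-k})\le8\delta\kappa_k$. For $l\ne k$, therefore,
$$\mathbb E|r_k\zeta_l|\le\mathbb E|r_kH_l|\le8\delta\kappa_k\kappa_l.$$
Since $\bar\zeta_k\bar\zeta_l=\zeta_k\zeta_l-r_k\zeta_l-\bar\zeta_kr_l$ and $|\bar\zeta_k|\le|\zeta_k|$, we get $|\mathbb E\bar\zeta_k\bar\zeta_l|\le16\delta\kappa_k\kappa_l$. Thus, by Assumption 3,
$$\mathbb E\Big|\sum_k\zeta_k\Big|\le\big(49\epsilon^2\|\boldsymbol\kappa\|_2^2+16\delta\|\boldsymbol\kappa\|_1^2\big)^{1/2}+8\delta\|\boldsymbol\kappa\|_1\le17\epsilon\|\boldsymbol\kappa\|_2.$$
The claim follows because $\hat\beta$ is a function of $Z$. ∎

We now prove the theorem. Write $\omega=\omega_q$. For a collection $x$ of weight pairs, put $a(x)=\sum_ka_k$ and
$$\mathcal N(x)=\|\boldsymbol v\|_2+\|\boldsymbol\Delta\|_q/\epsilon,$$
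omitting the second term when $q={\rm np}$. This is a seminorm in $x$.

**Step 1: Duality.** Consider self-adjoint operators $\Gamma$ on $\mathcal F_k$ with trace norm at most one. They form a convex, weak-* compact set. Write
$$\Gamma(w,w')=\langle\mathcal K_k(\cdot,w),\Gamma\mathcal K_k(\cdot,w')\rangle,$$
a symmetric function bounded by one, and set
$$B_k[\Gamma]=\int u_k(w)\Gamma(w,w)\,d\nu_k-\iint U_k\Gamma\,d\nu_k\,d\nu_k.$$
Because the kernel and the weights are bounded, $B_k$ is the bilinear form of a self-adjoint trace-class operator on $\mathcal F_k$. Its trace pairing with $\Gamma$ is $B_k[\Gamma]$. Hence $B_k[\Gamma]$ is weak-* continuous in $\Gamma$, and $b_k=\max_\Gamma B_k[\Gamma]$.

The objective in (2.2) is therefore the maximum of $L(x)+\mathcal N(x)$, where
$$L(x)=\sum_k\{B_k[\Gamma_k]-t_ka_k\},$$
over such operators $\Gamma_k$ and numbers $t_0=0$, $|t_k|\le h$. This function is convex and sup-norm continuous in $x$. It is affine and continuous in $(\Gamma_k,t_k)_k$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), we can fix $(\Gamma_k,t_k)_k$ so that
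$$\inf_{a(x)=1}\{L(x)+\mathcal N(x)\}=\omega.$$

If $a(y)=0$, applying this to $x+sy$ and letting $s\to\pm\infty$ gives $|L(y)|\le\mathcal N(y)$. If $a(x)=a(x')=1$, taking $y=x-x'$ gives $L(x)-\mathcal N(x)\le L(x')+\mathcal N(x')$. Taking the infimum over $x'$ shows that $|L(x)-\omega|\le\mathcal N(x)$. By homogeneity, every $x$ satisfies

$$\Big|\sum_k\{(\omega+t_k)a_k-B_k[\Gamma_k]\}\Big|\le\mathcal N(x). \tag{S.2}$$

**Step 2: A path of priors.** Let $\tau=c_0/\{(1\vee\omega)\log(K+2)\}$, with $c_0$ a small universal constant. Diagonalize $\Gamma_k=\sum_jc_{kj}\,e_{kj}\otimes e_{kj}$ with $(e_{kj})_j$ orthonormal in $\mathcal F_k$. For $\theta\in[-1,1]$, set

$$\beta^{(k)}=\theta\tau(\omega+t_k),\qquad f_k=\sum_j(\tau|c_{kj}|)^{1/2}z_{kj}e_{kj},\qquad m_k=\sum_j(\tau|c_{kj}|)^{1/2}z'_{kj}e_{kj}.$$

Here the $(z_{kj},z'_{kj})$ are independent standard bivariate Gaussian pairs with correlation $-\theta\operatorname{sgn}(c_{kj})$. Take $\operatorname{Var}V=1$ and $\operatorname{Var}\varepsilon=1-(\beta^{(k)})^2$. For small $c_0$ we have $|\beta^{(k)}|\le1/2$, and Assumption 1 holds.

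Since $\sum_j|c_{kj}|\le1$, Jensen's inequality gives $\mathbb E\exp\{\|f_k\|_{\mathcal F_k}^2/(4\tau)\}\le\sqrt2$, and likewise for $m_k$. Thus all the functions lie in their unit balls, except with probability at most
$$2\sqrt2(K+1)e^{-1/(4\tau)}\le1/20.$$

Let $\mathbb E_\theta$ include integration over this prior. Given the controls, the variables $(X,Y)$ are jointly centered Gaussian. The only covariances that depend on $\theta$ are

$$\operatorname{Cov}(X_{ki},Y_{kl})=\theta\tau D_{kil},\qquad D_{kil}=(\omega+t_k)\mathbb I(i=l)-\Gamma_k(W_{ki},W_{kl}).$$

**Step 3: Extracting weight pairs from an estimator.** The residual $(V,\beta^{(k)}V+\varepsilon)$ of each record has covariance at least $\mathbf I_2/4$. Write it as $(G_{ki},G'_{ki})/2$ plus an independent Gaussian vector, where $G_{ki},G'_{ki}$ are independent standard Gaussians. We are now in the setting of Lemma 1, with $\Theta_k=(f_k,m_k)$ and with $\xi_{ki}$ containing the control and the noise variables of record $i$.

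Fix an estimator in the class considered and let $\psi=\mathbb P(\hat\beta>0\mid\mathcal D)$. The conditional Gaussian density $p_\theta$ satisfies Price's (1958) identity
$$\partial_\theta p_\theta=\tau\sum_{k,i,l}D_{kil}\,\partial_{x_{ki}}\partial_{y_{kl}}p_\theta.$$
Moreover, $p_\theta$ is a convolution with the density of $(G,G')/2$. Placing the two derivatives on that factor gives

$$\frac d{d\theta}\mathbb E_\theta\psi=4\tau\sum_{k,i,l}\mathbb E_\theta\big[\psi D_{kil}G_{ki}G'_{kl}\big].$$

The conditional derivative is bounded, which justifies averaging over the controls.

For fixed $\theta$, define the bounded functions
$$u_k(w)=\sum_i\mathbb E_\theta[\psi G_{ki}G'_{ki}\mid W_{ki}=w],$$
$$U^\circ_k(w,w')=-\sum_{i\ne l}\mathbb E_\theta[\psi G_{ki}G'_{kl}\mid W_{ki}=w,\ W_{kl}=w'].$$
Let $U_k$ be the symmetrization of $U_k^\circ$, and let $x=(u_k,U_k)_k$. The derivative equals $4\tau$ times the sum in (S.2). Hence

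$$\Big|\frac d{d\theta}\mathbb E_\theta\psi\Big|\le4\tau\mathcal N(x). \tag{S.3}$$

**Step 4: The extracted pairs satisfy $\mathcal N(x)\le C$.** For bounded functions $\varphi_k(w)$ and $\Phi_k(w,w')$, put
$$H_k^{(1)}=\sum_i\varphi_k(W_{ki})G_{ki}G'_{ki},\qquad H_k^{(2)}=\sum_{i\ne l}\Phi_k(W_{ki},W_{kl})G_{ki}G'_{kl}.$$
Then $\int u_k\varphi_k=\mathbb E_\theta\psi H_k^{(1)}$ and $\iint U_k^\circ\Phi_k=-\mathbb E_\theta\psi H_k^{(2)}$.

The products $G_{ki}G'_{kl}$ are orthonormal and independent of the controls. Take $\varphi_k=u_k/n_k$ and $\Phi_k=U_k^\circ/n_k^2$, sum over $k$, and apply Cauchy–Schwarz. This gives
$$\sum_k\|u_k\|_2^2/n_k\le1,\qquad\sum_k\|U_k^\circ\|_2^2/n_k^2\le1.$$
Thus $\|\boldsymbol v\|_2\le2$, which suffices when $q={\rm np}$.

In the private cases, apply Lemma 1 to arbitrary bounded $\varphi_k,\Phi_k$, using three decompositions.

- Split $H_k^{(1)}$ into its terms, with sets $\{i\}$. Then $\kappa_k\le n_k\|\varphi_k\|_1$.
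- Split $H_k^{(2)}$ into its terms, with sets $\{i,l\}$. Then $\kappa_k\le n_k^2\|\Phi_k\|_1$.
- Group $H_k^{(2)}$ by $i$, with sets $\{i\}$. Then
$$F_k\le\sum_i\int\Big|\sum_{l\ne i}\Phi_k(w,W_{kl})G'_{kl}\Big|\,d\nu_k(w),$$
and Minkowski's inequality gives $\kappa_k\le n_k^{3/2}\int\|\Phi_k(w,\cdot)\|_2\,d\nu_k(w)$. Grouping by $l$ gives the same bound with the arguments exchanged.

These three norms of the test functions have dual norms $\|\cdot\|_\infty$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\infty,2}$. Also $\ell_q$ is dual to $\ell_{q'}$. Therefore each of the vectors
$$\big(\|u_k\|_\infty/n_k\big)_k,\qquad\big(\|U_k\|_\infty/n_k^2\big)_k,\qquad\big(\|U_k\|_{\infty,2}/n_k^{3/2}\big)_k$$
has $\ell_q$ norm at most $17\epsilon$. Consequently $\mathcal N(x)\le53$.

**Step 5: Conclusion.** By (S.3), $|\mathbb E_1\psi-\mathbb E_{-1}\psi|\le424\tau\le1/2$ for small $c_0$. At $\theta=\pm1$ the target coefficient is $\pm\tau\omega$. Under one of these two priors, therefore, $|\hat\beta-\beta^{(0)}|\ge\tau\omega$ with probability at least $1/4$. Removing the exceptional event of Step 2 leaves probability at least $1/5$. Hence
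$$R_q\ge\frac{\tau\omega}5=\frac{c_0(\omega\wedge1)}{5\log(K+2)}.\qquad∎$$

### S2. Proof of Theorem 2

The variance and sensitivity of $T_k$ involve some norms that are absent from (2.1). We first show that these can be controlled by modifying the pair. The domain index is dropped.

**Lemma 2.** *Let $(u,U)$ have quantities $a\ge0$, $b$, $v$ and $\Delta$. There is a pair $(\tilde u,\tilde U)$ with $\tilde a=a$, $\tilde b\le b$, and*

$$\tilde v+n^{-1/2}\sup_{f\in\mathbb B}\|\tilde Uf\|_2\le Cv,\qquad\tilde\Delta+n^{-1}\Big(\|\tilde U\|_{\rm op}+\sup_{f\in\mathbb B}\|\tilde Uf\|_\infty\Big)\le C\bar\Delta. \tag{S.4}$$

*Here $\bar\Delta=\Delta+v$ in general, and $\bar\Delta=\Delta$ under Assumption 4.*

*Proof. General kernels.* Let $\iota:\mathcal F\to L^2(\nu)$ be the inclusion and $\Sigma=\iota^*\iota$. Put
$$P=\iota(\Sigma+n^{-1})^{-1}\iota^*,\qquad Q=\mathbf I-P.$$
Both are self-adjoint contractions on $L^2$. The kernel of $P$ is $\langle\mathcal K(\cdot,w),(\Sigma+n^{-1})^{-1}\mathcal K(\cdot,w')\rangle$, and $Q\iota=\iota(\mathbf I+n\Sigma)^{-1}$. By spectral calculus, $P$ and $Q$ map $\mathbb B$ into itself, and for $f,g\in\mathbb B$,

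$$\|P\|_\infty\le n,\quad\|P\|_{\infty,2}\le\sqrt n,\quad\|Qf\|_2\le n^{-1/2},\quad|\langle f,Qg\rangle_{L^2}|\le n^{-1}. \tag{S.5}$$

View $u$ as a multiplication operator. Take $\tilde u=u$ and
$$\tilde U=u-Q(u-U)Q=U-PU-UP+PUP+uP+Pu-PuP.$$
This operator is self-adjoint. The new bias form is $B(Qf,Qg)$, so $\tilde b\le b$. Since $\|uP\|_2\le\sqrt n\|u\|_2$, we have $\|\tilde U\|_2\le\|U\|_2+3\sqrt n\|u\|_2$, and hence $\tilde v\le4v$.

The norm $\|\cdot\|_{\infty,2}$ is the operator norm $L^2\to L^\infty$. For a symmetric kernel it is also the norm $L^1\to L^2$. The supremum norm of a kernel is its norm $L^1\to L^\infty$. Now use (S.5), together with
$$\|u\|_\infty\le n\bar\Delta,\quad\|U\|_{\rm op}\le\|U\|_2\le n\bar\Delta,\quad\|U\|_{\infty,2}\le n^{3/2}\bar\Delta,\quad\|U\|_\infty\le n^2\bar\Delta.$$
Each of the seven terms of $\tilde U$ then has $\|\cdot\|_{\rm op}\le n\bar\Delta$, $\|\cdot\|_{\infty,2}\le n^{3/2}\bar\Delta$ and $\|\cdot\|_\infty\le n^2\bar\Delta$.

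Finally, take $f\in\mathbb B$ and put $\eta=(u-U)Qf$. Functions in $\mathbb B$ are bounded by one, so
$$\|\eta\|_2\le\sqrt n\,v,\qquad\|\eta\|_\infty\le n\Delta,\qquad\|P\eta\|_\infty\le nv.$$
The identity $\tilde Uf=uf-\eta+P\eta$ gives the remaining bounds.

*Translation-invariant kernels.* Translations are isometries of $\mathcal F$. Averaging $(u,U)$ over simultaneous translations therefore preserves $a$ and, by convexity, increases none of $b,v,\Delta$. So assume that $u\equiv a$ and that $U$ is an even function of $w-w'$. Then

$$b=\sup_\chi\mu_\chi|a-\widehat U(\chi)|,\qquad\|U\|_{\infty,2}=\|U\|_2. \tag{S.6}$$

In particular, $a\le\sqrt n\,v\le n\Delta$. Obtain $\tilde U$ by resetting $\widehat U(\chi)$ to $a$ whenever $|\widehat U(\chi)|>\sqrt n\,v$. Neither $b$ nor $\|U\|_2$ increases. If $v>0$, the supremum norm increases by at most
$$2\|U\|_2^2/(\sqrt n\,v)\le2\sqrt n\|U\|_2\le2n^2\Delta,$$
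and if $v=0$ nothing changes.

The new multiplier is bounded by $\sqrt n\,v$. This bounds its operator norm on both $L^2$ and $\mathcal F$. Since $\|\tilde Uf\|_\infty\le\|\tilde Uf\|_{\mathcal F}$, (S.4) follows. ∎

Choose pairs with $a_k\ge0$ whose objective in (2.2) is at most $2\omega_q$. Below, $b_k,v_k,\bar\Delta_k$ refer to this choice, and $(u_k,U_k)$ denotes the modified pair from Lemma 2. Run Algorithm 1 with the modified pairs and $\Lambda_k=C_1\ell^2\bar\Delta_k$, where $\ell=\log N$ and $C_1$ is a large constant.

**Step 1: Privacy.** Put $F(S)=\max_{S'\subset S}\{T_k(S')-\Lambda_k|S\setminus S'|\}$. Then $F(S\setminus\{i\})\le F(S)+\Lambda_k$, and the left side does not involve record $i$. If record $i$ changes, removing $i$ from a minimizing set shows that $\widetilde T_k$ increases by at most $2\Lambda_k$. By symmetry, it changes by at most $2\Lambda_k$.

The same holds for $\widetilde T'_k$. The Laplace mechanism therefore gives $(\epsilon,0)$-STDP, for the transcript if $q=2$ and for the totals if $q=\infty$.

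**Step 2: The extension rarely changes the statistic.** Suppose that

$$|T_k([n_k])-T_k(S)|\le\Lambda_k(n_k-|S|)\quad\text{for all }S. \tag{S.7}$$

Then $\widetilde T_k=T_k([n_k])$. Indeed, taking $S=[n_k]$ gives one inequality, and taking $S'=S$ gives the other.

To verify (S.7), we use the following consequence of Lemma 1 of Oliveira (2010). Let $y_1,\dots,y_r$, with $r\le N$, be i.i.d. vectors in a separable Hilbert space with $\|y_i\|\le L$. With probability at least $1-N^{-3}$,

$$\Big\|\sum_iy_i\otimes y_i\Big\|_{\rm op}\le C\big(r\|\mathbb E\,y_1\otimes y_1\|_{\rm op}+L^2\ell\big). \tag{S.8}$$

Drop the index $k$ and let $\mathbf U=(U(W_i,W_l))_{i\in I,l\in J}$. With probability at least $1-C/N$, the following hold simultaneously in all domains.

(a) All $|X_i|$ and $|Y_i|$ are at most $C\sqrt\ell$, by Gaussian tails.

(b) For every $i\in I$,
$$\Big|\sum_{l\in J}\mathbf U_{il}Y_l\Big|\le n\|Um\|_\infty+C\sqrt{n\ell}\,\|U\|_{\infty,2}+C\ell\|U\|_\infty\le C\ell n^2\bar\Delta.$$
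This is Bernstein's inequality given $W_i$, followed by (S.4). The same bound holds for the column sums, and with $X$ in place of $Y$.

(c) $\|\mathbf U\|_{\rm op}\le C\ell n^2\bar\Delta$.

To prove (c), apply (S.8) to the vectors $U(W_i,\cdot)\in L^2$, $i\in I$. Their Gram matrix $\mathbf G$ satisfies
$$\|\mathbf G\|_{\rm op}\le C\big(n\|U\|_{\rm op}^2+\ell\|U\|_{\infty,2}^2\big).$$
By Bernstein's inequality, every column of $\mathbf U$ has squared norm at most
$$L^2=C\big(n\|U\|_{\infty,2}^2+\ell\|U\|_\infty^2\big).$$
Given $(W_i)_{i\in I}$, the columns are i.i.d. with second-moment matrix $\mathbf G$. Apply (S.8) to them after replacing any column of norm above $L$ by zero. This yields $\|\mathbf U\|_{\rm op}^2\le C(n\|\mathbf G\|_{\rm op}+\ell L^2)$, and (S.4) gives (c).

Now $T([n])-T(S)$ is the sum of the terms that involve an index outside $S$. Its diagonal part is at most $C\ell\bar\Delta|S^c|$ in absolute value. Before normalization, its off-diagonal part consists of the rows in $S^c$, plus the columns in $S^c$, minus the block $S^c\times S^c$. By (a) and (b), the rows and columns contribute at most $C\ell^{3/2}n^2\bar\Delta|S^c|$. By (a) and (c), the block contributes at most $C\ell^2n^2\bar\Delta|S^c|$.

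Since $|I||J|\asymp n^2$, (S.7) holds for large $C_1$. The same argument applies to $T'_k$, the statistic with $Y$ replaced by $X$.

**Step 3: Error.** Let $\sigma_k^2=\operatorname{Var}V$ in domain $k$. Then
$$\mathbb ET_k([n_k])=a_k\sigma_k^2\beta^{(k)}+B_k(f_k,m_k),\qquad\mathbb ET'_k([n_k])=a_k\sigma_k^2+B_k(f_k,f_k).$$
By the Hoeffding decomposition and (S.4), both variances are at most
$$C\Big\{\frac{\|u_k\|_2^2+\|U_kf_k\|_2^2+\|U_km_k\|_2^2}{n_k}+\frac{\|U_k\|_2^2}{n_k^2}\Big\}\le Cv_k^2.$$
The total Laplace noise has standard deviation at most $C\ell^2\|\bar{\boldsymbol\Delta}\|_q/\epsilon$.

Put $\bar\sigma^2=\sum_ka_k\sigma_k^2\in[1/2,2]$. The output satisfies
$$|\hat\beta-\beta^{(0)}|\le2|\widehat T-\bar\sigma^2\beta^{(0)}|+2|\widehat T'-\bar\sigma^2|,$$
and its error never exceeds $2$. Therefore
$$\mathbb E|\hat\beta-\beta^{(0)}|\le C\Big\{h\sum_{k\ge1}a_k+\sum_kb_k+\|\boldsymbol v\|_2+\frac{\ell^2\|\bar{\boldsymbol\Delta}\|_q}\epsilon+\frac1N\Big\}.$$
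The last term is absorbed because $1=\sum_ka_k\le\sum_k\sqrt{n_k}\,v_k\le\sqrt N\|\boldsymbol v\|_2$.

Part (i) follows from $\|\bar{\boldsymbol\Delta}\|_q\le\|\boldsymbol\Delta\|_q+\|\boldsymbol v\|_2$, and part (ii) from $\bar{\boldsymbol\Delta}=\boldsymbol\Delta$. Without privacy, using $T_k([n_k])$ and $T_k'([n_k])$ directly gives $R_{\rm np}\le C\omega_{\rm np}$. ∎

### S3. Proof of Corollary 1

Every weight pair satisfies $v_k\ge|a_k|/\sqrt{n_k}$ and $\Delta_k\ge|a_k|/n_k$. Conversely, take $(u_k,U_k)=(a_k,a_kP_k)$, with $a_k\ge0$ and $P_k$ as in (S.5). Then

$$b_k\le\frac{a_k}{n_k}\,\mathbb I(\mathcal F_k\ne\{0\}),\qquad v_k\le\frac{2a_k}{\sqrt{n_k}},\qquad\Delta_k\le\frac{3a_k}{n_k}. \tag{S.9}$$

(i) Using only the target in (S.9) gives $\omega_q(h)\lesssim n_0^{-1/2}+(n_0\epsilon)^{-1}$. Using nonnegative weights gives $\omega_q(h)\le h+\omega_q(0)$.

For the reverse inequality, consider any feasible collection. If $a_0\ge1/2$, its objective is at least $\{n_0^{-1/2}+(n_0\epsilon)^{-1}\}/2$. Otherwise $\sum_{k\ge1}|a_k|\ge1/2$, and its objective is at least $h/2+\omega_q(0)$.

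(ii) The lower bound follows from Theorem 1 and the first sentence of this proof. For the upper bound, (S.9) and Cauchy–Schwarz give $\sum_kb_k\le\|(a_kn_k^{-1/2})_k\|_2$. Since $P_k$ is a contraction on $L^2$ and maps $\mathbb B_k$ into itself, these pairs already satisfy (S.4) with $\bar\Delta_k=\Delta_k$. Steps 1–3 of Section S2 complete the proof. ∎

### S4. Proofs for Section 4

With $h=0$ and identical domains, the objective in (2.2) is convex and invariant under translations and permutations of the domains. We may therefore take $(u_k,U_k)=(1,U)/M$, with $U$ an even function of $w-w'$. Substituting (S.6) gives (4.1). By Theorems 1 and 2, it remains to evaluate (4.1). Write $b(U)=\sup_\chi\mu_\chi|1-\widehat U(\chi)|$.

**Proof of Corollary 2.** The groups are $\{-1,1\}^d$ under coordinatewise multiplication and $\mathbb Z/d\mathbb Z$. In both cases, $U=0$ gives $b(U)=1/d$.

If $b(U)\le1/(2d)$, then $\widehat U\ge1/2$ at $d$ characters, so $\|U\|_2\ge\sqrt d/2$. In case (ii) these are all the characters, so also $\|U\|_\infty\ge U(0)\ge d/2$. This proves the lower bounds.

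In case (ii), $U(z)=d\,\mathbb I(z=0)$ has zero bias, $\|U\|_2=\sqrt d$ and $\|U\|_\infty=d$. In case (i), take
$$U(z)=d\,\operatorname{sgn}\Big(\sum_jz_j\Big)\Big/\mathbb E\Big|\sum_jW_j\Big|,$$
where $W_1,\dots,W_d$ are the coordinates of $W$. By symmetry, its coefficient at each coordinate character is one, so its bias is zero. Khintchine's inequality gives $\|U\|_2\le\|U\|_\infty\le C\sqrt d$. Since $A'\ge A$, the upper bounds follow. ∎

**Proof of Theorem 3.**

*Step 1: The removed frequencies.* For $\gamma<1$, include each positive integer $j$ in $\mathcal Z$ independently with probability $\pi_j=j^{-\gamma}/\log(j+2)$. Define
$$U_r(z)=1+2\sum_{j=1}^r\Big\{1-\frac{\mathbb I(j\in\mathcal Z)}{\pi_j}\Big\}\cos(2\pi jz).$$
We bound its supremum by the argument of Salem and Zygmund (1954). At a fixed $z$, the summands are independent and centered. They are bounded by $1/\pi_r$, and their variances sum to at most $r/\pi_r$. Bernstein's inequality gives
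$$|U_r(z)|\le C_\gamma r^{(1+\gamma)/2}\log(r+2)$$
with probability at least $1-(r+2)^{-3}$.

A trigonometric polynomial of degree $r$ satisfies $\|U_r'\|_\infty\le2\pi r\|U_r\|_\infty$. Its supremum is therefore at most twice its maximum modulus on a uniform grid of $20r$ points. Take a union bound over this grid, and apply Chernoff's inequality to $|\mathcal Z\cap[r]|$. By the Borel–Cantelli lemma, there are a realization $\mathcal Z_\gamma$ and a constant $C$ such that, for all $r\ge1$,

$$|\mathcal Z_\gamma\cap[r]|\le\frac{Cr^{1-\gamma}}{\log(r+2)},\qquad\|U_r\|_\infty\le Cr^{(1+\gamma)/2}\log(r+2). \tag{S.10}$$

In particular, $\mathcal Z_\gamma$ has density zero and $j\le\lambda_j\le Cj$. The first bound in (S.10) also holds for $\mathcal Z_1=\emptyset$.

*Step 2: Upper bounds on (4.1).* The Dirichlet kernel of degree $r$ has $b(U)\lesssim r^{-2\alpha}$, $\|U\|_2\lesssim\sqrt r$ and $\|U\|_\infty\lesssim r$. Taking
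$$r\asymp\min\{A^{2/(4\alpha+1)},(A')^{1/(2\alpha+1)}\}$$
bounds the infimum in (4.1) by a constant times
$$A^{-4\alpha/(4\alpha+1)}+(A')^{-2\alpha/(2\alpha+1)}.$$
This suffices for $\gamma=1$, because $A'\ge A$.

For $\gamma<1$, the function $U_r$ has Fourier coefficient one at every retained frequency up to $r$, and zero beyond $r$. Thus $b(U_r)\lesssim r^{-2\alpha}$. Taking $r\asymp A^{2/(4\alpha+1+\gamma)}$ in (S.10) bounds the infimum by $CA^{-4\alpha/(4\alpha+1+\gamma)}\log N$. The better of the two choices gives $\omega_q\lesssim\rho_\gamma\log N$.

*Step 3: Lower bounds on (4.1).* Fix an integer $r\ge1$ and any $U$. Either $b(U)>c_\alpha r^{-2\alpha}/2$, or $\widehat U(j)\ge1/2$ for all $|j|\le r$ with $|j|\notin\mathcal Z_\gamma$.

In the second case, $\|U\|_2\gtrsim\sqrt r$. Taking $r\asymp A^{2/(4\alpha+1)}$ shows that the infimum is $\gtrsim A^{-4\alpha/(4\alpha+1)}$. This finishes the case $q={\rm np}$.

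Also in the second case, integrate $U$ against the Fejér kernel, which is a probability density. By Cauchy–Schwarz and (S.10),
$$\|U\|_\infty\ge\sum_{|j|\le r}\Big(1-\frac{|j|}{r+1}\Big)\widehat U(j)\ge cr-Cr^{(1-\gamma)/2}\|U\|_2.$$
Hence $\|U\|_\infty\gtrsim r$ or $\|U\|_2\gtrsim r^{(1+\gamma)/2}$. For every $r$, the infimum in (4.1) is therefore at least a constant times
$$\min\{r^{-2\alpha},\ r/A',\ r^{(1+\gamma)/2}/A\}.$$
Taking $r\asymp\max\{(A')^{1/(2\alpha+1)},A^{2/(4\alpha+1+\gamma)}\}$ gives the last term of $\rho_\gamma$. Thus $\omega_q\gtrsim\rho_\gamma$.

*Step 4: Other kernels with the same eigenvalues.* Sum the characters belonging to the $2r+1$ largest eigenvalues. The result is real and even, with $b(U)\lesssim r^{-2\alpha}$, $\|U\|_2=(2r+1)^{1/2}$ and $\|U\|_\infty\le2r+1$. The first calculation in Step 2 gives $\omega_q\lesssim\rho_1$.

Conversely, $b(U)\le c_\alpha r^{-2\alpha}/2$ forces $\widehat U\ge1/2$ at these characters, so $\|U\|_2\gtrsim\sqrt r$. The first calculation in Step 3 gives $\omega_q\gtrsim\rho_0$. ∎

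## References

Acharya, J., Z. Sun, and H. Zhang (2018). Differentially private testing of identity and closeness of discrete distributions. In *Advances in Neural Information Processing Systems 31*.

Bhattacharya, S., Y. Chen, and M. Liang (2025). Late fusion multi-task learning for semiparametric inference with nuisance parameters. *arXiv:2507.07941*.

Butucea, C., A. Rohde, and L. Steinberger (2023). Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *The Annals of Statistics 51*, 464–486.

Cai, T. T., A. Chakraborty, and L. Vuursteen (2026). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. *Journal of the American Statistical Association*, in press.

Cai, T. T., Y. Wang, and L. Zhang (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *The Annals of Statistics 49*, 2825–2850.

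Canonne, C. L., G. Kamath, A. McMillan, J. Ullman, and L. Zakynthinou (2020). Private identity testing for high-dimensional distributions. In *Advances in Neural Information Processing Systems 33*.

Chaudhuri, K., P.-L. Loh, S. Pandey, and P. Sarkar (2024). On differentially private U statistics. In *Advances in Neural Information Processing Systems 37*.

Chen, S. and S. Zhou (2013). Recursive mechanism: Towards node differential privacy and unrestricted joins. In *Proceedings of ACM SIGMOD*.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, III. *The Annals of Statistics 19*, 668–701.

Kim, I. (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. *arXiv:2607.23974*.

Kormos, M. and A. van der Vaart (2026). Private rate-double-robust inference. *arXiv:2606.20427*.

Li, M., Y. Tian, Y. Feng, and Y. Yu (2024). Federated transfer learning with differential privacy. *arXiv:2403.11343*.

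Mendelson, S. (2002). Geometric parameters of kernel machines. In *Conference on Computational Learning Theory*.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. In *Conference on Learning Theory*.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability 15*, 203–212.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory 4*, 69–72.

Raskhodnikova, S. and A. Smith (2016). Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *IEEE Symposium on Foundations of Computer Science*.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421.

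Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

Salem, R. and A. Zygmund (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica 91*, 245–301.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics 8*, 171–176.

Zhao, T., G. Cheng, and H. Liu (2016). A partially linear framework for massive heterogeneous data. *The Annals of Statistics 44*, 1400–1437.

Zhu, Y. (2017). Nonasymptotic analysis of semiparametric regression models with high-dimensional parametric coefficients. *The Annals of Statistics 45*, 2274–2298.

Zhu, Z., Y. Yan, H. Lian, and R. Zhang (in press). Knowledge transfer for sparse partial linear models with privacy guarantee: Estimation, inference and multiple testing. *Statistica Sinica*, doi:10.5705/ss.202025.0202.
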